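# An Asymptotically Sharp, Degree-Free Mixing Threshold for Independent Sets of Weakly Geodetic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Glauber dynamics for independent sets σ weighted by $\lambda^{|\sigma|}$. Luby and Vigoda proved fast convergence on triangle-free graphs of maximum degree Δ when $\lambda<2/(\Delta-2)$. The best range in terms of Δ alone is now known to end at $\lambda_c(\Delta)\sim e/\Delta$.

We remove the dependence on Δ for weakly geodetic graphs, in which two non-adjacent vertices have at most one common neighbor. Suppose such a graph has $n$ vertices and no induced star $K_{1,d+1}$, and that $\lambda\le(1-\delta)e/d$ with $d\ge1200/\delta$. Then the spectral gap is at least $\delta/(10n)$, however large the degrees are. The mixing time is polynomial, and it is $O(n\log n)$ when δ is fixed and the cliques have bounded size. This range is optimal up to a factor $1+O(1/d)$, and it can exceed the uniqueness threshold by an arbitrarily large factor.

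For arbitrary graphs we prove a companion bound, which contains the range $\lambda<\lambda_c(\Delta)$ as a special case.

## 1 Introduction

The hard-core model describes particles on the vertices of a graph $G=(V,E)$, no two of which may be adjacent. Given a fugacity $\lambda>0$, an independent set σ has probability
$$\mu(\sigma)=\frac{\lambda^{|\sigma|}}{Z},$$
where $Z$ is the partition function. We write $n=|V|\ge2$, and Δ for the maximum degree.

The Glauber dynamics is the following chain $P$, which is reversible with respect to μ. From σ:

- Pick a uniformly random vertex $v$.
- Propose inserting $v$ with probability $\lambda/(1+\lambda)$, and deleting it otherwise.
- Accept the proposal if the result is independent.

Luby and Vigoda [18] proved that $P$ mixes in $O(n\log n)$ steps on triangle-free graphs when $\lambda<2/(\Delta-2)$. Later work extended this to all graphs and to all λ below
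$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}=\bigl(1+O(1/\Delta)\bigr)\frac e\Delta .$$
This threshold is optimal even for triangle-free graphs, so a larger range must use a finer parameter than Δ.

Our parameter is a bound $d$ on the size of an independent set inside a neighborhood. Equivalently, $G$ has no induced $K_{1,d+1}$. For a triangle-free graph the least such $d$ is Δ, but in general it can be far smaller.

Our main result, Theorem 3, says that $d$ can replace Δ for weakly geodetic graphs. These include the graphs of girth at least five, and they may also contain cliques of any size. For $d\ge1200/\delta$ and $\lambda\le(1-\delta)e/d$, the relaxation time is $O(n/\delta)$ with no assumption on the degrees. The mixing time is $O(n^2+\delta^{-1}n\log n)$. If cliques have at most ω vertices, it is $O_{\delta,\omega}(n\log n)$.

Theorem 7 drops the condition on common neighbors and allows every $d\ge3$. Let $b$ bound the number of vertices, other than $v$, that are adjacent to $w$ but not to $v$, over all adjacent $v,w$. We prove $O(n\log n)$ mixing for $\lambda\le(1-\delta)(d-1)\lambda_c(d)/b$, with a constant depending on δ and on a bound for $\lambda(\Delta+1)$. Both theorems improve on known ranges only for graphs that contain triangles.

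### 1.1 Related Work on Sampling

Vigoda [23] removed the triangle-free assumption from [18]. Weitz [24] proved decay of correlations below $\lambda_c(\Delta)$, and Anari, Liu and Oveis Gharan [2] deduced polynomial mixing. The bound $O(n\log n)$ was proved for bounded Δ in [11], and for all Δ in [7, 9]. For the critical point see [5, 16].

A weakly geodetic graph with no induced $K_{1,d+1}$ is the line graph of a linear hypergraph with edges of size at most $d$. When its cliques have at most ω vertices, three earlier results apply.

- The degree bound guarantees the range $\lambda<\lambda_c(d(\omega-1))$, which is about $e/(d(\omega-1))$.
- Song, Yin and Zhao [22] count hypergraph matchings deterministically when $\lambda<\lambda_c(d)/(\omega-1)$.
- Chen, Chen, Chen, Yin and Zhang [4] prove rapid mixing when $\lambda<1/(|\lambda_{\min}|-1)$, where $\lambda_{\min}$ is the least adjacency eigenvalue. Here $\lambda_{\min}\ge-d$, which gives $\lambda<1/(d-1)$.

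For large $d$, Theorem 3 improves the best of these by a factor of about 2 when $\omega=3$, and about $e$ when $\omega\ge4$.

Our proof starts from a Bochner identity [3], which Göbel et al. [14] used to reprove the result of [4]. We also make use of its second-order terms. The closest work in spirit is the local-to-global principle of Chen and Liu [8] for graphs of girth five. Our weights depend on which neighbors are blocked, an idea taken from the potential function of [18].

For $d=2$ there is no threshold. See [10, 15] for claw-free graphs of bounded degree, and [19] for matchings in graphs of unbounded degree.

### 1.2 Hardness Results

Just above $\lambda_c(d)$, the dynamics is exponentially slow on random $d$-regular bipartite graphs [20]. For every $\lambda>\lambda_c(d)$, there is no fully polynomial randomized approximation scheme (fpras) for $Z$ on $d$-regular graphs unless $NP=RP$ [21]. Section 4 transfers these facts to our setting. In particular, Theorem 3 fails if non-adjacent vertices may have two common neighbors.

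### 1.3 Uniqueness of the Gibbs Measure

Consider the infinite tree of cliques in which each vertex lies in $d$ cliques of size ω. It is weakly geodetic, and its Gibbs measure is unique exactly when $\lambda\le\lambda_c(d)/(\omega-1)$ [22]. Theorem 3 therefore reaches about $\omega-1$ times the uniqueness threshold, and it cannot follow from decay of correlations under worst-case boundary conditions.

Song, Yin and Zhao observed that finite hypergraphs do not realize the symmetry behind this phase transition. Our result shows that, for large $d$ and $\omega\ge3$, every finite graph in the class still mixes rapidly well past it.

## 2 Machinery

### 2.1 Background

Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. In the proofs each vertex may have its own fugacity $\lambda_v>0$.

Call $v$ *available* if $\sigma\cap N[v]=\emptyset$, and let $I_v$ be the indicator of this event. Then $p_v:=\mu(v\in\sigma)=\lambda_v\mathbb EI_v$. For available $v$ put $D_vf(\sigma)=f(\sigma+v)-f(\sigma)$. Define
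$$\mathcal Lf(\sigma)=\sum_{v\in\sigma}\bigl(f(\sigma-v)-f(\sigma)\bigr)+\sum_v\lambda_vI_vD_vf(\sigma),$$
$$\mathcal E(f,h)=-\mathbb E[f\mathcal Lh]=\sum_v\lambda_v\mathbb E[I_v\,D_vf\,D_vh]=\mathbb E\sum_{v\in\sigma}(D_vf\,D_vh)(\sigma-v).$$
When all fugacities equal λ, we have $P=\mathrm{Id}+\mathcal L/((1+\lambda)n)$. The spectrum of $P$ is nonnegative, because $P$ is an average of orthogonal projections.

The mixing time $\tau(\epsilon)$, for $\epsilon\le1/2$, is the number of steps needed to come within variation distance ε of μ from every start.

After $t_0=\lceil n\log(2n/\epsilon)\rceil$ steps, every vertex has been picked with probability at least $1-\epsilon/2$. Condition on any sequence of picks for which this happens. A vertex can be occupied only if its last proposal was an insertion. The law ν at time $t_0$ therefore satisfies
$$\nu(\sigma)\le\lambda^{|\sigma|}\le e^{\lambda n}\mu(\sigma).\tag{1}$$
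If $P$ has spectral gap γ, it follows that
$$\tau(\epsilon)\le t_0+\bigl\lceil\gamma^{-1}(\lambda n+\log(2/\epsilon))\bigr\rceil.\tag{2}$$

### 2.2 The Bochner Identity

Let $g_v=D_vf$, and let $\mathcal L^v$ be the generator on $G-N[v]$. Moves outside $N[v]$ have the same rates at σ and at $\sigma+v$. Hence
$$D_v\mathcal Lf=\mathcal L^vg_v-(1+\lambda_v)g_v-\sum_{u\in N(v)}\lambda_uI_ug_u .$$
Substituting this into $\mathbb E(\mathcal Lf)^2=-\mathcal E(f,\mathcal Lf)$ gives the identity of [3, 14]:
$$\mathbb E(\mathcal Lf)^2=\sum_v\lambda_v\mathbb E\Bigl[I_v\Bigl((1+\lambda_v)g_v^2+\sum_{u\in N(v)}\lambda_uI_ug_ug_v+\sum_{x\notin N[v]}\lambda_xI_x(D_xg_v)^2\Bigr)\Bigr].\tag{3}$$
If the right side is at least $\gamma\mathcal E(f,f)$ for all $f$, then $-\mathcal L$ has spectral gap at least γ. To see this, take $f$ to be an eigenfunction.

### 2.3 From Variance to Entropy

The next theorem follows the entropic independence and localization method of [1, 7, 9]. We prove the version we need.

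**Theorem 1.** *Let $\Lambda\ge\max\{1,\lambda(\Delta+1)\}$ and $0<\zeta\le1$. Suppose that on every induced subgraph of $G$, for all fugacities $\lambda_v\le(1+\zeta)\lambda$ and all real $a_v$,*
$$\operatorname{Var}\Bigl(\sum_{v\in\sigma}a_v\Bigr)\le\eta\sum_vp_va_v^2.\tag{4}$$
*Then $\tau(\epsilon)\le Cn\log(n/\epsilon)$, where $C$ depends only on $\Lambda,\zeta,\eta$.*

**Proof.** Put $\psi(x)=x\log x-x+1$ and $\chi(a)=e^a-1-a$. Then $\psi(x)=\sup_a[(x-1)a-\chi(a)]$.

*Marginals.* Let π be the hard-core measure of an induced subgraph at a fugacity $\lambda'\le\lambda$. Its marginals satisfy $p_v\ge\lambda'e^{-\Lambda}$. Set
$$L(a)=\log\mathbb E_\pi\exp\Bigl(\sum_{v\in\sigma}a_v\Bigr),\qquad \bar a_v=\min\{a_v,\log(1+\zeta)\}.$$
A marginal is at most the corresponding fugacity. So Taylor's formula and (4) give
$$L(\bar a)\le\langle\bar a,p\rangle+\eta\lambda'\sum_v\chi(\bar a_v).$$
Since $\partial\log Z/\partial\lambda_v\le1$, we also have
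$$L(a)-L(\bar a)\le\lambda'\sum_v(e^{a_v}-e^{\bar a_v})\le\frac{2\lambda'}\zeta\sum_v\chi(a_v).$$
Thus $L(a)\le\langle a,p\rangle+k\sum_vp_v\chi(a_v)$, where $k=e^\Lambda(\eta+2/\zeta)\ge2$.

Let ν have marginals $\nu_v=(1+y_v)p_v$. The variational formula for relative entropy gives
$$\mathrm{KL}(\nu\|\pi)\ge\sum_vkp_v\,\psi(1+y_v/k)\ge\frac1{2k}\sum_vp_v\,\psi(\nu_v/p_v).\tag{5}$$
For the last step, compare second derivatives when $y_v\ge0$. When $y_v<0$, use $k\psi(1+y_v/k)\ge y_v^2/(2k)$ and $\psi(1+y_v)\le y_v^2$.

*Small fugacity.* We show that $\lambda\Delta\le1/8$ implies
$$\operatorname{Ent}f\le2\mathcal E(f,\log f)\qquad\text{for all }f>0,\tag{6}$$
where $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The argument follows [12].

Let $f$ evolve by $\partial_tf=\mathcal Lf$. Its entropy decreases at rate
$$J=\mathcal E(f,\log f)=\lambda\sum_v\mathbb E\bigl[I_v\Psi(f(\sigma),f(\sigma+v))\bigr],$$
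where $\Psi(a,a')=(a'-a)\log(a'/a)$ is jointly convex. Put $x_v=f(\sigma+v)/f(\sigma)$ and $\Theta(x)=(x-1)\log x+(x-1)^2/x$. The time derivative of $\Psi(f(\sigma),f(\sigma+v))$ has three parts.

- By convexity, moves outside $N[v]$ contribute at most $\mathcal L^v$ applied to this function. That has mean zero given $I_v=1$.
- Inserting $v$ contributes at most zero, and deleting $v$ contributes $-f(\sigma)\Theta(x_v)$.
- Inserting an available neighbor $u$ contributes $\lambda f(\sigma)(1-x_u)(\log x_v+x_v-1)$.

The last part is positive only when $\{x_u,x_v\}=\{x,x'\}$ with $x<1<x'$. In that case
$$(1-x_u)(\log x_v+x_v-1)\le2(x'-1)\log\tfrac1x\le2\psi(x')+2\chi(\log\tfrac1x)\le2\Theta(x')+2\Theta(x).$$
Summing gives $J'\le-(1-4\lambda\Delta)\lambda\sum_v\mathbb E[I_vf\,\Theta(x_v)]\le-J/2$. Integration proves (6).

*Localization.* Draw $\sigma\sim\mu$, and reveal each of its vertices at an independent exponential time of mean one. Let $Y$ be the set revealed by time $t$. Given $Y$, the rest of σ has the hard-core law on $G-N[Y]$ at fugacity $\lambda e^{-t}$. A vertex $v$ joins $Y$ at rate $p_v$, its marginal under this law.

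Let $f_t(Y)$ be the conditional mean of $f$, and let $h(t)$ be the expected conditional entropy of $f$. The process $f_t(Y)$ is a martingale. Applying (5) to the conditional law reweighted by $f$, we get
$$-h'(t)=\mathbb E\Bigl[f_t(Y)\sum_vp_v\,\psi\Bigl(\frac{f_t(Y+v)}{f_t(Y)}\Bigr)\Bigr]\le2k\,h(t).$$
At time $T=\log(8\Lambda)$, inequality (6) applies to the conditional law. The last expression for $\mathcal E$ in Section 2.1 then gives $h(T)\le2\mathcal E(f,\log f)$. Hence
$$\operatorname{Ent}f\le B\,\mathcal E(f,\log f),\qquad B=2e^{2kT}.$$

*Discrete time.* Put $M=(1+\lambda)nB$. Linearizing the last inequality shows that $P$ has gap at least $1/(2M)$. For ν as in (1), the same inequality and Pinsker's inequality put $\nu e^{t(P-\mathrm{Id})}$ within variation distance $\sqrt{\lambda n}\,e^{-t/(2M)}$ of μ.

A Poisson variable with integer mean $t\ge1$ equals $t$ with probability at least $1/(3\sqrt t)$. So $\nu P^t\le3\sqrt t\,\nu e^{t(P-\mathrm{Id})}$ pointwise. Apart from a mass of at most $3\sqrt{t\lambda n}\,e^{-t/(2M)}$, the measure $\nu P^t$ is therefore bounded by $3\sqrt t\,\mu$. Using the gap for $t$ further steps,
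$$\|\nu P^{2t}-\mu\|_{TV}\le3\sqrt t\,(1+\sqrt{\lambda n})\,e^{-t/(2M)}.$$
This is at most $\epsilon/2$ for some $t=O_{\Lambda,\zeta,\eta}(n\log(n/\epsilon))$. □

## 3 Analysis of Glauber Dynamics

In this section $G$ is weakly geodetic and has no induced $K_{1,d+1}$. We assume
$$0<\delta<1,\qquad d\ge600/\delta,\qquad\lambda_v\le\lambda:=(1-\delta)e/d,$$
and we set $\theta=1-\delta/4$. Then
$$\lambda<\frac1{200},\qquad d\lambda\Bigl(\frac1e+10\lambda\Bigr)\le1-\frac\delta2\le\theta^2,\qquad1-\theta-28\lambda\ge\frac\delta9.\tag{7}$$

### 3.1 Weight Function

Throughout the analysis, a *clique* is a maximal clique with at least two vertices.

A vertex $x$ outside a clique $K$ has at most one neighbor in $K$. Otherwise $x$ would share two neighbors with a vertex of $K$ to which it is not adjacent. It follows that each edge lies in exactly one clique. It also follows that the sets $K\setminus\{v\}$, for $K\ni v$, partition $N(v)$ and have no edges between them. So $v$ lies in at most $d$ cliques.

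Given $K$, the *branch* at $v\in K$ is $B_v=N(v)\setminus K$. Distinct branches are disjoint. They are not joined by edges either: if $x\in B_u$ were adjacent to $y\in B_v$, then $x$ and $v$ would share the neighbors $u$ and $y$.

We divide the term $g_v^2$ of (3) among the cliques containing $v$. Let $y_{v,K}=\sum_{w\in K\setminus\{v\}}\lambda_wI_w$. For available $v$, and with $0/0=0$, define
$$\Phi_{v,K}=\frac\theta{2d}+\frac\theta2\cdot\frac{\log(1+y_{v,K})}{\sum_{K'\ni v}\log(1+y_{v,K'})}+28\lambda\cdot\frac{y_{v,K}}{\sum_{K'\ni v}y_{v,K'}}.$$
The first two terms produce the constant $e$. The third pays for fluctuations in large cliques. Note that $\sum_{K\ni v}\Phi_{v,K}\le\theta+28\lambda$.

The share of (3) assigned to $K$ is
$$Q_K=\sum_{v\in K}\lambda_v\mathbb E\Bigl[I_v\Bigl(\Phi_{v,K}\,g_v^2+\sum_{w\in K\setminus\{v\}}\Bigl(\lambda_wI_wg_wg_v+\sum_{x\in B_w}\lambda_xI_x(D_xg_v)^2\Bigr)\Bigr)\Bigr].$$
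A pair $(v,x)$ determines its common neighbor $w$, and hence $K$. So no second-order term is used twice. By (3) and (7),
$$\mathbb E(\mathcal Lf)^2\ge\frac\delta9\,\mathcal E(f,f)+\sum_KQ_K.\tag{8}$$

### 3.2 Analysis

We prove that $Q_K\ge0$. Every term vanishes unless $K$ is empty. Condition on this event and on the configuration outside $K$ and its branches. From now on expectations are conditional, and $Q$ denotes the conditional value of $Q_K$.

The branches are now independent. Each is a product of hard-core measures on complete graphs. For $v\in K$, the variable $I_v$ indicates that $B_v$ is empty. We regard $g_v$ and $\Phi_{v,K}$ as functions of the other branches.

On the event $I_v=1$, the numbers $y_{v,K'}$ with $K'\ne K$ are constants. Define
$$r_v=\sum_{K'\ne K}y_{v,K'},\qquad\ell_v=\sum_{K'\ne K}\log(1+y_{v,K'}),\qquad q_v=\mathbb EI_v=e^{-\ell_v},$$
$$z_v=\lambda_vq_v,\qquad s_v=\sum_{w\ne v}z_w=\mathbb Ey_{v,K},\qquad m_v=\mathbb Eg_v.$$
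Here $v$ and $w$ range over $K$. Also let
$$\mathcal E_w(h)=\sum_{x\in B_w}\lambda_x\mathbb E[I_x(D_xh)^2],\qquad H_v=\sum_{w\ne v}\mathcal E_w(g_v),\qquad U=\sum_v\lambda_vI_vg_v.$$
In this notation
$$Q=\mathbb EU^2-\sum_v\lambda_vz_v\mathbb Eg_v^2+\sum_vz_v\bigl(\mathbb E[\Phi_{v,K}g_v^2]+H_v\bigr).\tag{9}$$

On a single complete graph the Dirichlet form of $h$ equals $\mathbb E(h-h(\emptyset))^2$, which is at least $\operatorname{Var}h$. Variance tensorizes, so
$$\operatorname{Var}g_v\le H_v.\tag{10}$$
We need a stronger estimate for correlations with the event that a branch is empty.

**Lemma 2.** *For each $v\in K$ there is $\rho_v\in[0,1]$ with $r_v\rho_v\le3$ such that, for every $h$,*
$$\operatorname{Cov}(h,I_v)^2\le q_v\rho_v\,\mathcal E_v(h).$$

**Proof.** By Jensen's inequality we may average over the other branches and assume that $h$ depends only on $B_v$. Index the complete graphs of this branch by $i$, and let $y_i$ be their total fugacities. The function
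$$e_i=\mathbf 1[i\text{ is empty}]-\frac1{1+y_i}$$
has mean zero and second moment $y_i/(1+y_i)^2$. It is an eigenfunction of the branch generator, with eigenvalue $-(1+y_i)$.

Expand $I_v=\prod_i\bigl(e_i+1/(1+y_i)\bigr)$. The terms are orthogonal. The term indexed by a set $S$ has eigenvalue $-R_S$ and squared norm $q_v\pi(S)$, where
$$R_S=\sum_{i\in S}(1+y_i),\qquad\pi(S)=q_v\prod_{i\in S}y_i .$$
Note that π is a probability distribution. Cauchy–Schwarz gives the stated inequality with $\rho_v=\sum_{S\ne\emptyset}\pi(S)/R_S\le1$.

Finally, $y_i\pi(S)=\pi(S+i)$ for $i\notin S$, and $R_S\ge|S|$. Therefore
$$r_v\rho_v\le\sum_{S\ne\emptyset}\pi(S)\frac{\sum_{i\in S}y_i}{R_S}+\sum_{|S|\ge2}\pi(S)\frac{|S|}{|S|-1}\le3.\qquad\square$$

We now replace each function $g_v$ in (9) by its mean. There are three kinds of terms.

- *The square $\mathbb EU^2$.* The $I_v$ are independent, so Bessel's inequality gives
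$$\mathbb EU^2\ge\Bigl(\sum_vz_vm_v\Bigr)^2+\sum_{v:\,q_v<1}\frac{(\lambda_vA_vm_v+c_v)^2}{A_v},$$
where $A_v=q_v(1-q_v)$ and $c_v=\sum_{w\ne v}z_w\operatorname{Cov}(g_w,I_v)$.

  Put $A_v'=4s_vq_v\rho_v$. When $q_v<1$, Lemma 2 and Cauchy–Schwarz give $c_v^2/A_v'\le\frac14\sum_{w\ne v}z_w\mathcal E_v(g_w)$. Moreover,
$$\frac{(\lambda_vA_vm_v+c_v)^2}{A_v}+\frac{c_v^2}{A_v'}\ge\frac{\lambda_v^2m_v^2A_v^2}{A_v+A_v'}\ge\lambda_v^2m_v^2\bigl(A_v-\min\{A_v,A_v'\}\bigr).$$
  Summing over $v$ yields
$$\mathbb EU^2+\frac14\sum_vz_vH_v\ge\sum_{v\ne w}z_vz_wm_vm_w+\sum_v\lambda_vz_vm_v^2\bigl(1-\min\{1,4s_v\rho_v\}\bigr).\tag{11}$$

- *The negative term.* By (10) and $\lambda\le1/4$,
$$\lambda_v\mathbb Eg_v^2\le\lambda_vm_v^2+\tfrac14H_v.\tag{12}$$

- *The weights.* Let $\Phi',\Phi''$ be the second and third terms of $\Phi_{v,K}$, and write $y=y_{v,K}$. For any $\Phi\ge0$ we have, pointwise,
$$\Phi g_v^2+\tfrac14(g_v-m_v)^2\ge\frac{\Phi}{1+4\Phi}\,m_v^2.$$
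  Since $\log(1+y)\ge y/(1+y)$ and $112\lambda\le1$,
$$\frac{\Phi'}{1+4\Phi'}\ge\frac\theta2\cdot\frac y{\ell_v+(3+\ell_v)y},\qquad\frac{\Phi''}{1+4\Phi''}\ge\frac{14\lambda y}{r_v+y}.$$
  For $a\ge0$ and $c>0$, independence and Jensen's inequality give
$$\mathbb E\frac y{a+cy}=\sum_{w\ne v}z_w\,\mathbb E\Bigl[\frac1{a+cy}\Bigm|I_w=1\Bigr]\ge\frac{s_v}{a+c(s_v+\lambda)}.$$
  Lemma 2 also gives $(r_v+s_v+\lambda)\min\{1,4s_v\rho_v\}\le12s_v+s_v+4\lambda s_v\le14s_v$. Combining these facts with (10) and $\mathbb Eg_v^2\ge m_v^2$,
$$\mathbb E[\Phi_{v,K}g_v^2]+\tfrac12H_v\ge m_v^2\Bigl(\frac\theta{2d}+\frac{\theta s_v}{2L_v}+\lambda\min\{1,4s_v\rho_v\}\Bigr),\tag{13}$$
  where $L_v=\ell_v+(3+\ell_v)(s_v+\lambda)$.

Insert (11)–(13) into (9) and put $t_v=z_vm_v$. We are left with a quadratic form in real variables:
$$Q\ge\Bigl(\sum_vt_v\Bigr)^2+\sum_v(a_v-1)t_v^2,\qquad a_v=\frac\theta{2z_v}\Bigl(\frac1d+\frac{s_v}{L_v}\Bigr).\tag{14}$$

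This is nonnegative if every $a_v\ge1$, so suppose $a_u<1$ for some $u$. Since $(3+\ell)e^{-\ell}\le3$, every $v$ satisfies
$$z_vL_v\le\lambda\bigl(\ell_ve^{-\ell_v}+3(s_v+\lambda)\bigr).$$
Thus $a_u<1$ implies $\frac38s_u<\lambda(1/e+3s_u+3\lambda)$, and so $s_u<1.1\lambda$. Then $s_v<2.1\lambda$ for every $v$, and $z_vL_v\le\lambda(\ell_ve^{-\ell_v}+10\lambda)$.

Rescale by setting $X_v=dz_v/\theta$ and $S_v=\sum_{w\ne v}X_w$. By (7),
$$a_v\ge\frac12\Bigl(\frac1{X_v}+\kappa_vS_v\Bigr),\qquad\kappa_v=\frac{1/e+10\lambda}{\ell_ve^{-\ell_v}+10\lambda}\ge1,\qquad X_v\le e^{1-\ell_v}.$$
Write $X=X_u$ and $S=S_u>0$. For $w\ne u$ we have $S_w\ge X$ and $X_w\le S$. Hence
$$a_w-1\ge\frac{1+X_w(X-2)}{2X_w}\ge\frac{R}{2X_w},\qquad R=1-S\max\{2-X,0\}.$$

The number $R$ is positive. This is clear if $X\ge2$. If $X<2$, then $a_u<1$ gives $S<2-1/X$, and $(2-1/X)(2-X)\le1$.

Let $t=\sum_{w\ne u}t_w$. By Cauchy–Schwarz, the form in (14) is at least
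$$a_ut_u^2+2t_ut+\Bigl(1+\frac R{2S}\Bigr)t^2.$$
It remains to check that $a_u\bigl(1+R/(2S)\bigr)\ge1$.

- Suppose $X<2$. The product is at least $\frac14(1/X+S)(1/S+X)=(1+XS)^2/(4XS)\ge1$.
- Suppose $X\ge2$. Then $X\le e$ and $\ell_u\le1-\log2$. So $\ell_ue^{-\ell_u}<0.226$, and $\kappa_u\ge3/2$ because $10\lambda<0.05$. By Cauchy–Schwarz the product is at least
$$\frac12\Bigl(\frac1e+\frac{3S}2\Bigr)\Bigl(1+\frac1{2S}\Bigr)\ge\frac12\Bigl(\frac1{\sqrt e}+\frac{\sqrt3}2\Bigr)^2>1.$$

This proves $Q_K\ge0$. By (8), the spectral gap of $-\mathcal L$ is at least $\delta/9$. For equal fugacities the gap of $P$ is then at least $\delta/(10n)$, and (2) bounds the mixing time.

Now assume $d\ge1200/\delta$, so that the analysis also applies with $\delta/2$ in place of δ. Its hypotheses pass to induced subgraphs. The Poincaré inequality for linear functions gives (4) with $\zeta=\delta/2$ and $\eta=18/\delta$. If cliques have at most ω vertices, then $\lambda(\Delta+1)\le e\omega$, and Theorem 1 applies. We have proved the main result.

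**Theorem 3.** *Let $0<\delta<1$ and $d\ge1200/\delta$. Suppose $G$ has no induced $K_{1,d+1}$, and any two non-adjacent vertices have at most one common neighbor. If $\lambda\le(1-\delta)e/d$, then the Glauber dynamics has spectral gap at least $\delta/(10n)$, and*
$$\tau(\epsilon)=O\bigl(n^2+\delta^{-1}n\log(n/\epsilon)\bigr)$$
*with an absolute implied constant. If every clique has at most ω vertices, then also*
$$\tau(\epsilon)\le C(\delta,\omega)\,n\log(n/\epsilon).$$

Consider a hypergraph with edges of size at most $d$. Its line graph has no induced $K_{1,d+1}$. Two disjoint edges with two common neighbors would give a Berge cycle of length 2, 3 or 4. Theorem 3 and the reduction from counting to sampling [17] therefore give the following.

**Corollary 4.** *Fix $0<\delta<1$, $d\ge1200/\delta$ and $\lambda\le(1-\delta)e/d$. Consider hypergraphs of arbitrary degree, with edges of size at most $d$ and no Berge cycle of length at most 4. The Glauber dynamics on their matchings mixes in polynomial time, and the partition function has an fpras.*

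## 4 Slow Mixing and Hardness of Approximation

We use the following theorem of Mossel, Weitz and Wormald [20]. For each $d\ge3$ there is $\epsilon_d>0$ such that, at any fugacity in $(\lambda_c(d),\lambda_c(d)+\epsilon_d)$, the Glauber dynamics on a random $d$-regular bipartite graph has exponential mixing time with probability tending to one. As in [22], we replace vertices by cliques.

**Theorem 5.** *Fix $d\ge3$, an integer $m\ge1$, and λ with $\lambda_c(d)<m\lambda<\lambda_c(d)+\epsilon_d$. There are arbitrarily large graphs with mixing time $e^{\Omega(n)}$ such that:*

- *there is no induced $K_{1,d+1}$, and $\Delta+1=(d+1)m$;*
- *non-adjacent vertices have at most $m$ common neighbors;*
- *$|N(w)\setminus N[v]|\le(d-1)m$ for all adjacent $v,w$.*

**Proof.** A random $d$-regular bipartite graph has girth at least six with probability bounded away from zero. So we may choose a graph $H$ of that girth on which the dynamics $P_H$ at fugacity $m\lambda$ is exponentially slow. By (2), the gap of $P_H$ is exponentially small.

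Replace each vertex of $H$ by a clique of size $m$, and each edge by a complete bipartite graph. The resulting graph $G$ has the three listed properties.

Recording which of these cliques are occupied projects the dynamics on $G$ onto the chain $(1-c)\mathrm{Id}+cP_H$, where $c=(1+m\lambda)/(m+m\lambda)\le1$. So the gap on $G$ is exponentially small as well. □

The case $m=1$ shows that Theorem 3, with $\delta=1200/d$, is optimal up to a factor $1+O(1/d)$. The case $m=2$ shows that its hypothesis on common neighbors cannot be relaxed from one to two.

For any $d$-regular $H$, the construction satisfies $Z_G(\lambda)=Z_H(m\lambda)$ and has the first and third properties. By [21], graphs with these two properties admit no fpras when $m\lambda>\lambda_c(d)$, unless $NP=RP$.

## 5 Extension to Arbitrary Graphs

We now drop the condition on common neighbors and match Theorem 5 in terms of its first and third properties. Suppose $G$ has no induced $K_{1,d+1}$, where $d\ge3$. Suppose also that $|N(w)\setminus N[v]|\le b$ for all adjacent $v,w$, where $b\ge1$. Put
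$$D=d-1,\qquad\gamma=\frac{D-1}{2D},\qquad m_w=\frac{\lambda_w}{\lambda_c(d)},\qquad m(A)=\sum_{w\in A}m_w,$$
and assume $m_w\le(1-\delta)D/b$ for all $w$. Write $\alpha(A)$ for the independence number of $G[A]$.

We prove coupling independence, in the sense of [6], by a recursion on neighborhoods. The choice of pivot in the next lemma adapts Erdős's proof of Turán's theorem [13].

**Lemma 6.** *Let $F$ and $X$ be functions on the subsets of a vertex set $S$, with $F$ increasing, $F(\emptyset)=1$ and $X(\emptyset)=0$. Suppose that for all $w\in A\subseteq S$, with $y=F(A)-F(A-w)$,*
$$F(A)X(A)\le F(A-w)X(A-w)+y\bigl(X(A\setminus N[w])+1\bigr)+\sqrt{(D-1)m_w\,y\,F(A\setminus N[w])}.\tag{15}$$
*Then for all $\beta>0$ and $A\subseteq S$,*
$$X(A)\le\beta\log F(A)+\gamma m(A)+c_\beta\,\alpha(A),\qquad c_\beta=\frac1{2D}+\frac D2-\beta+\beta\log\frac{2\beta}D.$$

**Proof.** Note that $c_\beta>0$. We use induction on $|A|$, the empty set being trivial. For $w\in A$ put
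$$e_w=\frac{F(A\setminus N[w])}{F(A)},\qquad r_w=m(A\cap N[w]),\qquad T_w=\frac D2e_w+\beta\log e_w-\gamma r_w.$$
Choose $u$ to maximize $T_u$, and let $p=1-e_u$.

Let $V_0=\beta\log F(A)+\gamma m(A)+c_\beta(\alpha(A)-1)$. Removing $N[w]$ lowers the independence number of $A$. By induction, every $A'\subseteq A\setminus N[w]$ therefore satisfies
$$X(A')\le V_0+\beta\log e_w-\gamma r_w.$$

Delete the vertices $w$ of $A\cap N[u]$ one at a time, applying (15) at each step. Let $\pi_wF(A)$ be the decrease in $F$ when $w$ is deleted, so that $\sum_w\pi_w=p$. After division by $F(A)$, the square root at that step is at most
$$\sqrt{(D-1)m_w\pi_we_w}\le\frac D2\pi_we_w+\gamma m_w.$$
Adding the inequalities and using $T_w\le T_u$ gives
$$\begin{aligned}X(A)-V_0&\le(1-p)(\beta\log e_u-\gamma r_u)+p+\sum_w\pi_wT_w+\gamma r_u\\&\le\Bigl(p-\frac D2p^2\Bigr)+\Bigl(\frac D2p+\beta\log(1-p)\Bigr).\end{aligned}$$
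Maximizing the two brackets separately bounds this by $c_\beta$. □

Suppose in addition that $\alpha(S)\le D$ and $m(S)\le(1-\delta)D$. Write $F=F(S)$ and define
$$\varphi(F)=1+\sqrt{(D-1)F/\lambda_c(d)}.$$
With $x=\frac D{D-1}F^{-1/D}$, we have $\varphi(F)=1+(D-1)x^{-D/2}$. Take $\beta=\frac D2F^{-1/D}$ in Lemma 6, and use $x^{-D/2}\ge1+\frac D2(1-x)$. This gives
$$X(S)\le\gamma(m(S)-D)+D+\frac{D(D-1)}2(1-x)\le\varphi(F)-\frac1k,\qquad k=\frac2{\delta(D-1)}.\tag{16}$$

For $U\subseteq V$, let $\mu_U$ and $Z(U)$ be the measure and partition function of $G[U]$. Let $W$ be the Wasserstein distance for the Hamming metric. For $v\notin U$, call the pair $(U,v)$ *light* if $S=N(v)\cap U$ satisfies $\alpha(S)\le D$ and $m(S)\le(1-\delta)D$. We claim that every light pair satisfies
$$1+W(\mu_U,\mu_{U\setminus S})\le k\,\varphi\bigl(Z(U)/Z(U\setminus S)\bigr).\tag{17}$$

We use induction on $|U|$. Take any pair $(U,v)$ with $v\notin U$, light or not. Put $S=N(v)\cap U$ and $R=U\setminus S$. For $A\subseteq S$ define
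$$F(A)=Z(R\cup A)/Z(R),\qquad X(A)=W(\mu_{R\cup A},\mu_R)/k.$$

Given $w\in A$, let $U'=R\cup(A\setminus N[w])$. The neighbors of $w$ in $U'$ lie in $N(w)\setminus N[v]$. So there are at most $b$ of them, and any independent set among them stays independent when $v$ is added. Hence $(U',w)$ is light, and $|U'|<|U|$.

Put $F'=Z(U')/Z(U'\setminus N(w))$. Then
$$y=F(A)-F(A-w)=\lambda_wF(A\setminus N[w])/F'.$$
Under $\mu_{R\cup A}$, the vertex $w$ is occupied with probability $y/F(A)$. In that case the remaining vertices have law $\mu_{U'\setminus N(w)}$. Otherwise they have law $\mu_{R\cup(A-w)}$. Convexity of $W$, the triangle inequality through $\mu_{U'}$, and (17) for $(U',w)$ give
$$F(A)X(A)\le F(A-w)X(A-w)+y\bigl(\varphi(F')+X(A\setminus N[w])\bigr).$$
This is (15). If $(U,v)$ is light, (16) now proves (17).

For a general pair we still have (15), and $\alpha(S)\le D+1$. Let $\Lambda'$ bound the total fugacity of a neighborhood. Then $\log F(S)\le\Lambda'$ and $m(S)\le D\Lambda'$. Lemma 6 with $\beta=D/2$ gives $X(S)\le D\Lambda'+1$.

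The laws obtained from $\mu_{U+v}$ by conditioning on the two states of $v$ are thus at Wasserstein distance at most $\eta=(4\Lambda'+3)/\delta$. Consequently
$$\sum_u|\operatorname{Cov}(\mathbf 1_{v\in\sigma},\mathbf 1_{u\in\sigma})|\le\eta p_v,$$
which implies (4). Apply this with $\delta/2$ in place of δ, and then use Theorem 1 with $\zeta=\delta/2$.

**Theorem 7.** *Let $d\ge3$, $b\ge1$ and $0<\delta<1$. Suppose $G$ has no induced $K_{1,d+1}$, and $|N(w)\setminus N[v]|\le b$ for all adjacent $v,w$. If*
$$\lambda\le(1-\delta)\frac{(d-1)\lambda_c(d)}b\qquad\text{and}\qquad\lambda(\Delta+1)\le\Lambda,$$
*then $\tau(\epsilon)\le C(\delta,\Lambda)\,n\log(n/\epsilon)$.*

Every graph with $\Delta\ge3$ qualifies with $d=\Delta$ and $b=\Delta-1$, and one may then take $\Lambda=16$. This recovers the range $\lambda<\lambda_c(\Delta)$ of [7, 9], which contains the range of [18]. By Theorem 5, the threshold in Theorem 7 is exact whenever $d-1$ divides $b$.

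Two questions about Theorem 3 remain open. We do not know whether the mixing time is $O(n\log n)$ for cliques of unbounded size, nor whether the range extends to all $\lambda<\lambda_c(d)$ for every $d\ge3$.
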